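# Layer-wise Spectral Bias in Neural Networks of Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel is a sum of one kernel per layer, and on the sphere these kernels share a basis of spherical harmonics. Dandi and Jacot compared their eigenvalues for two-layer networks and left deeper networks open. We treat every depth. For any activation, we prove that each layer puts a larger fraction of its trace on high frequencies than the next one. We then determine, with explicit constants, the ratio between the degree-$k$ eigenvalue of each layer and that of the last layer. The growth rate is $k^2$ for activations with kinks, $k^{4/3}$ for tanh, sigmoid, softplus and SiLU, and $k$ for erf and GELU. In the second class the ratio grows only up to a threshold layer, determined by the initialization, and stays bounded after it. We also obtain the sharp eigenvalue decay of the deep NTK for these smooth activations.

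## 1 Introduction

Networks trained by gradient descent tend to fit low frequencies first (Rahaman et al., 2019). For wide networks, this is explained by the spectrum of the Neural Tangent Kernel (NTK) of Jacot et al. (2018). That spectrum does not show which layers learn a given frequency.

Dandi and Jacot (2021) addressed this question by splitting the NTK into layer-wise contributions. Their main result (Theorem 2 and Corollary 1) concerns two-layer networks without biases. It states that the degree-$k$ eigenvalue of the first layer is at least $k^2$ times that of the second. For deeper networks they give experiments, and identify products and compositions of power series as the obstacle to a proof.

We handle these compositions by expressing every eigenvalue ratio as a mean generation size in a reweighted branching process. This gives three results, valid at every depth and in every input dimension $d\ge2$.

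1. **First and last layers (Theorem 1).** The ratio is always at least $k$, and without biases it satisfies an exact identity. The factor $k^2$ stated by Dandi and Jacot comes from mixing two normalizations of the Hermite polynomials. It fails at some degree for every non-affine activation.
2. **All layers (Theorem 2).** The normalized spectral tails decrease from each layer to the next, at every cutoff frequency.
3. **High frequencies (Theorem 3, the main result).** We find the asymptotic ratio for every layer and all initialization variances, in three classes that cover most activations in use.

## 2 Setup and Notation

Inputs are uniform on $\mathbb S^{d-1}$. The layers are numbered $0,\dots,L$, with $L\ge1$, and compute

$$z^{(0)}=s_wW^{(0)}x+s_bb^{(0)},\qquad z^{(\ell)}=\frac{s_w}{\sqrt{\text{width}}}\,W^{(\ell)}\sigma(z^{(\ell-1)})+s_bb^{(\ell)}.$$

The output $z^{(L)}$ is scalar. The parameters are independent standard Gaussians, $s_w>0$ and $s_b\ge0$. The activation $\sigma$ is nonconstant and locally absolutely continuous, with $\sigma'$ polynomially bounded. Dandi and Jacot analyze $L=1$, $s_w=1$, $s_b=0$.

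We write $m\equiv k$ for equality of parities and $\asymp$ for equality up to positive constant factors. Constants may depend on the network and on $d$, but never on $k$.

## 3 Preliminaries: Neural Tangent Kernel

Let $u=\langle x,x'\rangle$ and $\Sigma_0(u)=s_b^2+s_w^2u$. Put $q_\ell=\Sigma_\ell(1)$ and

$$\Sigma_\ell(u)=s_b^2+s_w^2\,\mathbb E[\sigma(y)\sigma(y')],\qquad \dot\Sigma_\ell(u)=s_w^2\,\mathbb E[\sigma'(y)\sigma'(y')],$$

where $(y,y')$ is centered Gaussian with variances $q_{\ell-1}$ and covariance $\Sigma_{\ell-1}(u)$. At infinite width the NTK is $\sum_\ell\kappa^{(\ell)}$, and layer $\ell$ contributes (Jacot et al., 2018; Yang, 2020)

$$\kappa^{(\ell)}=\Sigma_\ell\prod_{j=\ell+1}^L\dot\Sigma_j .$$

In particular, $\kappa^{(L)}=\Sigma_L$ is the Gaussian process (NNGP) kernel. We also use

$$g_\ell=\Sigma_\ell'(1)=s_w^2\prod_{j=1}^{\ell}\dot\Sigma_j(1),\qquad M_\ell=g_\ell/q_\ell .$$

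## 4 Related Work

Bietti and Bach (2021) obtained eigenvalue asymptotics from the behavior of a kernel at $u=\pm1$ and applied them to deep ReLU networks; see also Chen and Xu (2021). The most general result we know is due to Holzmüller and Schölpple (2026). They determine the decay orders of the NTK and NNGP spectra for activations that are non-smooth only at zero, and conjecture similar results for other locations. For smooth activations, they show decay faster than every polynomial.

Scetbon and Harchaoui (2021) and Murray et al. (2023) estimate eigenvalues from power series coefficients. The latter estimate these coefficients for two-layer tanh and Gaussian networks, and note the difficulty of greater depth. Theorem 3 goes beyond these works by separating the layers, allowing kinks anywhere, and giving sharp rates for smooth activations at any depth.

Several of our tools come from earlier work:

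- The Hermite calculus is that of Daniely et al. (2016).
- Liang and Tran-Bach (2020) represented the NNGP kernel and its eigenvalues through a branching process.
- Di Lillo et al. (2024) studied the normalized NNGP spectrum as a probability law.
- The link between analyticity in a strip and Hermite decay goes back to Hille (1940).
- Our estimates for random sums use the truncation method and the single-big-jump principle (Nagaev, 1969; Denisov et al., 2010, 2013). Gaussian fluctuations are known to matter for tails of order $e^{-c\sqrt x}$ (Asmussen et al., 1999).

## 5 Analysis

### 5.1 Ratio of Decrements

A kernel $\psi(\langle x,x'\rangle)$ acts on spherical harmonics of degree $k$ as multiplication by a number $\lambda_k[\psi]$. Set

$$\lambda_k^{(\ell)}=\lambda_k[\kappa^{(\ell)}],\qquad r_k^{(\ell)}=\lambda_k^{(\ell)}/\lambda_k^{(L)} .$$

If only layer $\ell$ is trained by kernel gradient flow on the population square loss, the degree-$k$ residual decays at rate $\lambda^{(\ell)}_k$. If all layers are trained, $r_k^{(\ell)}$ is the ratio of the loss decrements that layers $\ell$ and $L$ produce at this degree.

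### 5.2 Hermite Polynomials and a Branching Process

Expand $\sigma(\sqrt q\,x)=\sum_m a_m(q)h_m(x)$ in orthonormal Hermite polynomials, and define

$$f_0(u)=\frac{s_b^2+s_w^2u}{q_0},\qquad f_j(u)=\frac{s_b^2+s_w^2\sum_m a_m(q_{j-1})^2u^m}{q_j}\quad(j\ge1).$$

Each $f_j$ is the generating function of a nonnegative integer random variable $\xi_j$ with finite positive mean. Put

$$K_\ell=f_\ell\circ\dots\circ f_0,\qquad G_\ell=f_L\circ\dots\circ f_{\ell+1},$$

with $G_L$ the identity.

For standard Gaussians of correlation $u$, we have $\mathbb E[h_m(y)h_{m'}(y')]=u^m\mathbf 1_{m=m'}$. Together with $h_m'=\sqrt m\,h_{m-1}$, this gives

$$\Sigma_j=q_jK_j,\qquad \dot\Sigma_j=\frac{q_j}{q_{j-1}}f_j'(K_{j-1}).$$

The chain rule then yields $\kappa^{(\ell)}=q_LK_\ell\,G_\ell'(K_\ell)$.

Start a branching process with one individual at level $L$. Each individual at level $j$ has an independent number of children at level $j-1$, distributed as $\xi_j$. Let $Z_\ell$ be the size of level $\ell$, and let $N=Z_{-1}$. Then $Z_\ell$ has generating function $G_\ell$. Moreover, $N$ is a sum of $Z_\ell$ independent copies of a variable $X_\ell$ with generating function $K_\ell$ and mean $M_\ell$. Conditioning on $Z_\ell$ gives:

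**Lemma 1.** *For $0\le\ell\le L$, $\ \kappa^{(\ell)}(u)=q_L\,\mathbb E[Z_\ell\,u^N]$.*

Without biases $Z_0=N$, so the coefficients of $u^m$ in $\kappa^{(0)}$ and $\kappa^{(L)}$ have ratio $m$. For $L=1$ this agrees with Daniely et al. (2016) and Murray et al. (2023). Dandi and Jacot obtain $m^2$ because they combine orthonormality with the derivative rule for monic Hermite polynomials.

### 5.3 Conversion to Gegenbauer Series

Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$, and let $D_k$ be the dimension of the space of degree-$k$ harmonics. Our kernels satisfy $\psi=\sum_kD_k\lambda_k[\psi]P_k$. The eigenvalues of a monomial are (Azevedo and Menegatto, 2015; for $d=2$ this is the binomial formula)

$$\lambda_k[u^m]=\mathbf 1_{m\equiv k}W_k(m),\qquad W_k(x)=\frac{\Gamma(d/2)\,\Gamma(x+1)}{2^x\,\Gamma(\frac{x-k}2+1)\,\Gamma(\frac{x+k+d}2)}\quad(x\ge k),$$

with $W_k(x)=0$ for $x<k$. By Lemma 1,

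$$\lambda_k^{(\ell)}=q_L\,\mathbb E[Z_\ell W_k(N);\,N\equiv k].\tag{1}$$

### 5.4 First and Last Layers

For $m\equiv k$, the formula for $W_k$ gives

$$(m-k)W_k(m)=(m+k+d)W_{k+2}(m)=(m-k-2)W_{k+2}(m)+(2k+d+2)W_{k+2}(m).$$

Iterating, we get

$$mW_k(m)=kW_k(m)+\sum_{j\ge1}(2k+4j+d-2)W_{k+2j}(m).$$

We insert this in (1) and use $Z_0\ge N$, which is an equality when $s_b=0$. This proves inequality (2) below.

**Theorem 1.** *For every depth, activation and $k\ge0$,*

$$\lambda_k^{(0)}\ \ge\ k\lambda_k^{(L)}+\sum_{j\ge1}(2k+4j+d-2)\,\lambda^{(L)}_{k+2j},\tag{2}$$

*with equality if $s_b=0$. If $s_b=0$ and $\sigma$ is not affine, then $\lambda_k^{(0)}<k^2\lambda_k^{(L)}$ for some $k$.*

*Proof of the last claim.* Since $\kappa^{(0)}(1)=\Sigma_L'(1)$,

$$\sum_kD_k\lambda_k^{(0)}=\sum_kD_k\lambda_k^{(L)}P_k'(1)<\infty,\qquad P_k'(1)=\frac{k(k+d-2)}{d-1}\le k^2 .$$

The termwise differentiation follows from the case of monomials by Tonelli's theorem. If $\lambda_k^{(0)}\ge k^2\lambda_k^{(L)}$ held for all $k$, it would therefore be an equality for all $k$. Equation (2) at $k=0,1$ would then force $\lambda_k^{(L)}=0$ for all $k\ge2$. Hence $N\le1$ almost surely, and $\sigma$ is affine. ∎

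The bound $r_k^{(0)}\ge k$ is attained at every depth: take $s_b=0$, a polynomial activation of degree $p$, and $k=p^L$. Also, $N\ge1$ implies $Z_\ell\ge1$, so $\lambda_k^{(\ell)}\ge\lambda_k^{(L)}$ for all $\ell$ and all $k\ge1$.

### 5.5 Ordering of All Layers

The Gegenbauer recurrence is $uP_k=\theta_kP_{k+1}+(1-\theta_k)P_{k-1}$, where $\theta_0=1$ and $\theta_k=\frac{k+d-2}{2k+d-2}$ for $k\ge1$. Define the fraction of the trace of layer $\ell$ that lies above frequency $k$ as

$$T_\ell(k)=\frac{\theta_kD_k\lambda_k^{(\ell)}+\sum_{j>k}D_j\lambda_j^{(\ell)}}{\kappa^{(\ell)}(1)} .$$

The weight $\theta_k$ on the boundary degree removes a parity effect, as the following argument shows.

Let $U_m$ be the Markov chain started at $0$ that moves from $k$ to $k+1$ with probability $\theta_k$, and to $k-1$ otherwise. Then $u^m=\mathbb E\,P_{U_m}(u)$. So the corresponding fraction for the kernel $u^m$ is

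$$t_k(m)=\theta_k\mathbb P(U_m=k)+\mathbb P(U_m>k)=\mathbb P(U_{m'}>k),$$

where $m'\in\{m,m+1\}$ has the parity of $k+1$.

Two copies of the chain started at $0$ and $2$ cannot cross without meeting. Since $U_2\in\{0,2\}$, it follows that $U_{m+2}$ stochastically dominates $U_m$. Thus $t_k$ is nondecreasing. Furthermore, $t_k(m)<1$ for $k\ge1$, and $t_k(m)\to1$ because $W_j(m)\to0$ for each fixed $j$.

Now $\kappa^{(\ell+1)}$ and $\kappa^{(\ell)}$ are proportional to $f_{\ell+1}(K_\ell)B$ and $K_\ell f'_{\ell+1}(K_\ell)B$ respectively, where

$$B=G'_{\ell+1}(K_{\ell+1})/G'_{\ell+1}(1)$$

is a probability generating function. Let $\phi(a)$ be the expectation of $t_k$ at the sum of $a$ independent copies of $X_\ell$ and one independent variable with generating function $B$. With $\xi=\xi_{\ell+1}$,

$$T_\ell(k)-T_{\ell+1}(k)=\frac{\mathbb E[\xi\phi(\xi)]}{\mathbb E\xi}-\mathbb E\phi(\xi)=\frac{\operatorname{Cov}(\xi,\phi(\xi))}{\mathbb E\xi}.$$

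This is nonnegative because $\phi$ is nondecreasing. For $k\ge1$ we have $\phi<1$ and $\phi(a)\to1$, so it is positive whenever $\xi$ is unbounded. We have proved:

**Theorem 2.** *For every depth, activation and $k\ge1$,*

$$T_0(k)\ge T_1(k)\ge\dots\ge T_L(k).$$

*All the inequalities are strict if $\sigma$ is not a polynomial.*

### 5.6 High Frequencies

We consider three classes of activations. Write $\widehat{\sigma''}(\omega)=\int\sigma''(x)e^{-i\omega x}dx$, and let $A\in\mathbb C\setminus\{0\}$ and $\tau>0$.

- **(K) Kinks.** For an integer $p\ge1$, $\sigma^{(p+1)}=h+\sum_iJ_i\delta_{t_i}$ as a distribution. Here $h$ is a polynomially bounded function, the sum is finite and nonempty, the $t_i$ are distinct and $J_i\ne0$.
- **(P) Pole type.** $\sigma''\in L^1$ and $\widehat{\sigma''}(\omega)\sim A\omega^\alpha e^{-\tau\omega}$ as $\omega\to+\infty$, for some real $\alpha$.
- **(G) Gaussian type.** $\sigma''\in L^1$ and $\widehat{\sigma''}(\omega)\sim A\omega^\alpha e^{-\tau\omega^2/2}$ as $\omega\to+\infty$, for some $\alpha\ge1/2$.

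**Parity.** Call the network *pure* if $s_b=0$ and $\sigma$ is even or odd. Then $N$ has a fixed parity, the eigenvalues of the other parity vanish, and $k\to\infty$ is understood along the parity of $N$.

If $s_b=0$ and $L=1$, even and odd degrees depend only on the even and odd parts of $\sigma$ respectively. In that case we treat the two parts as separate activations and assume purity.

In a non-pure network,

$$|K_j(-1)|<1\quad\text{for all }j\ge1,\text{ and also for }j=0\text{ if }s_b>0.\tag{3}$$

Indeed, the first such $K_j$ contains monomials of both parities, and every $f_j$ maps $(-1,1)$ into itself.

**Weights.** In class (K), let $J^\pm(q)=\sum_{i,i':\,t_i=\pm t_{i'}}J_iJ_{i'}e^{-t_i^2/(2q)}$. For $1\le j\le L$, put

$$w_j=\frac{g_{j-1}^{\,p+1/2}\,J^+(q_{j-1})}{g_j\sqrt{q_{j-1}}},\qquad \rho_0=(-1)^{p+1}\frac{J^-(q_0)}{J^+(q_0)} .$$

In class (P), let $g=\max_{0\le j<L}g_j$, and let $\ell^*$ be the last index $j<L$ with $g_j=g$. Put

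$$w_j=\frac{\mathbf 1_{g_{j-1}=g}}{g_j\sqrt{q_{j-1}}}\exp\Big(\frac{\tau^2\Sigma_{j-1}''(1)}{2g^2}\Big),\qquad \rho_0=\frac{\operatorname{Re}(A^2)}{|A|^2}.$$

Let $\rho=0$ if the network is pure or $s_b>0$. Otherwise let $\rho=\rho_0\,G_1'(K_1(-1))/G_1'(1)$. In that case $L\ge2$ and $|\rho_0|\le1$, so (3) gives $|\rho|<1$. Finally, set

$$\Omega_0=1,\qquad \Omega_\ell=\frac{w_{\ell+1}+\dots+w_L}{w_1+\dots+w_L+(-1)^k\rho\,w_1}\quad(1\le\ell<L).$$

**Theorem 3.** *Fix $d\ge2$, $L\ge1$, $s_w>0$, $s_b\ge0$ and a layer $0\le\ell<L$. The following hold as $k\to\infty$.*

***(K)*** *We have $\lambda_k^{(L)}\asymp k^{-d-2p}$ and*

$$r_k^{(\ell)}\sim\frac{\Omega_\ell}{M_\ell}\,\frac{k^2}{d+2p-2}.$$

***(P)*** *We have $\log\lambda_k^{(L)}\sim-\frac32(4\tau^2/g)^{1/3}k^{2/3}$. For $\ell\le\ell^*$,*

$$r_k^{(\ell)}\sim\frac{\Omega_\ell}{M_\ell}\Big(\frac{g}{4\tau^2}\Big)^{1/3}k^{4/3}.$$

*For $\ell>\ell^*$, the ratio $r_k^{(\ell)}$ is bounded. If in addition the network is pure or $s_b>0$, it converges to $1+G_\ell''(1)/G_\ell'(1)$.*

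***(G)*** *Let $R>1$ be the largest $u$ such that $\Sigma_j(u)\le q_j+\tau$ for all $0\le j<L$, with power series summed in $[0,\infty]$. Then $\log\lambda_k^{(L)}\sim-k\operatorname{arccosh}R$ and*

$$\frac{r_k^{(\ell)}}{k}\longrightarrow\frac{\Sigma_\ell(R)}{\Sigma_\ell'(R)\sqrt{R^2-1}},$$

*where the limit is zero if $\Sigma_\ell'(R)=\infty$.*

The proof is in the Supplementary Material. The rate of growth is the size of $N$ that dominates (1). In classes (K) and (P), $w_j$ can be read as the weight of trees in which one individual at level $j$ has very many children. Such an individual enlarges $Z_\ell$ only for $\ell<j$.

Summing over the layers gives the spectrum of the whole kernel.

**Corollary 1.** *At every depth, the degree-$k$ eigenvalue of the NTK is*

- *of order $k^{-d-2p+2}$ in class (K);*
- *$\exp\big(-(\tfrac32+o(1))(4\tau^2k^2/g)^{1/3}\big)$ in class (P);*
- *$\big(R+\sqrt{R^2-1}\big)^{-k+o(k)}$ in class (G).*

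## 6 Examples

### 6.1 Activations with Kinks

ReLU, leaky ReLU, SELU, ReLU6 and hard tanh have $p=1$, and ELU has $p=2$. For ReLU without biases, $M_\ell=1$ and the $w_j$ are equal. Hence

$$r_k^{(0)}\sim\frac{k^2}d,\qquad r_k^{(\ell)}\sim\frac{L-\ell}{L+(-1)^k\rho}\,\frac{k^2}d\quad(1\le\ell<L).$$

For ReLU with $s_w=s_b=1$, we have $q_j=2$ and $g_j=2^{-j}$, so

$$r_k^{(\ell)}\sim\frac{2^{\ell/2}-2^{\ell-L/2}}{1-2^{-L/2}}\,\frac{2k^2}{d}.$$

This increases with $\ell$ up to $\ell=L-2$. The ordering in Theorem 2 therefore does not hold for the unnormalized eigenvalues.

### 6.2 Smooth Activations

| $\sigma$ | $\widehat{\sigma''}(\omega)$ | Class | $\tau$ |
|---|---|---|---|
| tanh | $i\pi\omega^2/\sinh(\pi\omega/2)$ | P | $\pi/2$ |
| sigmoid | $i\pi\omega^2/\sinh(\pi\omega)$ | P | $\pi$ |
| softplus | $\pi\omega/\sinh(\pi\omega)$ | P | $\pi$ |
| SiLU | $\pi^2\omega^2\cosh(\pi\omega)/\sinh^2(\pi\omega)$ | P | $\pi$ |
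| erf | $2i\omega e^{-\omega^2/4}$ | G | $1/2$ |
| GELU | $(1+\omega^2)e^{-\omega^2/2}$ | G | $1$ |

For tanh with $s_w=1$ and $s_b=0$, the $g_j$ decrease strictly from $g_0=1$. Thus $r_k^{(0)}\sim\pi^{-2/3}k^{4/3}$, while the ratio of every other layer converges to a constant. This is consistent with the weaker amplification that Dandi and Jacot observed for tanh.

If instead every $\dot\Sigma_j(1)$ exceeds $1$, as in the chaotic phase of Schoenholz et al. (2017), all layers $\ell<L$ have ratios of order $k^{4/3}$.

## 7 Future Work and Limitations

The results concern infinite width and uniform inputs on the sphere. Theorem 3 fixes $d$ and $L$ and gives no rate of convergence. In class (G), when $\Sigma'_\ell(R)=\infty$, it gives only $r_k^{(\ell)}=o(k)$. Activations such as sine and Mish are covered by Theorems 1 and 2 but not by Theorem 3. Joint limits in frequency and depth remain open.

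# Supplementary Material

## A Estimates for $W_k$

Let $I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$. Then $I(t)\ge t^2/2$ and $I(t)=t^2/2+O(t^4)$. Stirling's formula gives

$$\begin{aligned}W_k(x)&\asymp x^{-(d-2)/2}(x-k+1)^{-1/2}e^{-xI(k/x)}&&\text{uniformly for }x\ge k\ge1,\\ W_k(x)&\sim C_d\,x^{-(d-1)/2}e^{-xI(k/x)}&&\text{as }x/k\to\infty.\end{aligned}\tag{4}$$

Treating $x<2k$ and $x\ge2k$ separately, we deduce

$$W_k(x)\le Ce^{-k^2/(2x)},\qquad W_k(x)\le Cx^{-(d-1)/2}e^{-k^2/(4x)}.\tag{5}$$

The derivative of $-xI(k/x)$ in $x$ is $-\frac12\log(1-k^2/x^2)$. Hence, as $x/k$ and $x'/k$ tend to infinity,

$$\frac{W_k(x')}{W_k(x)}=(1+o(1))\Big(\frac{x}{x'}\Big)^{(d-1)/2}\exp\Big((1+o(1))\frac{k^2(x'-x)}{2xx'}\Big).\tag{6}$$

## B Hermite Coefficients in Classes (P) and (G)

**Lemma 2.** *Let $A_m=(\operatorname{Re}A)^2$ for even $m$ and $A_m=(\operatorname{Im}A)^2$ for odd $m$. Fix $q>0$. In class (P),*

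$$a_m(q)^2=C\,(A_m+o(1))\,q^{-3/2}e^{\tau^2/(2q)}\,\varphi(m/q),\qquad \varphi(y)=y^{\alpha-5/2}e^{-2\tau\sqrt y},$$

*with an absolute constant $C>0$. In class (G), for some $C_q>0$,*

$$a_m(q)^2=C_q\,(A_m+o(1))\,m^{\alpha-5/2}(1+\tau/q)^{-m}.$$

*Proof.* For a standard Gaussian $y$, we have $\mathbb E[e^{ity}h_m(y)]=(it)^me^{-t^2/2}/\sqrt{m!}$. Two Gaussian integrations by parts and Fourier inversion therefore give, for $m\ge2$,

$$a_m(q)=\frac{\sqrt q}{\pi\sqrt{m!}}\operatorname{Re}\Big[i^{m-2}\int_0^\infty y^{m-2}e^{-y^2/2}\,\widehat{\sigma''}(y/\sqrt q)\,dy\Big].$$

In class (P), put $y=\sqrt m+s$. The quotient $y^me^{-y^2/2}/(m/e)^{m/2}$ tends to $e^{-s^2}$ and is at most $e^{-s^2/2}$. Since $\widehat{\sigma''}$ is bounded, the range $y<\sqrt m/2$ has exponentially small relative weight. By dominated convergence on the remaining range, the integral is asymptotic to

$$A\,(m/e)^{m/2}\,m^{-1}(m/q)^{\alpha/2}e^{-\tau\sqrt{m/q}}\cdot\sqrt\pi\,e^{\tau^2/(4q)}.$$

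In class (G), any bounded range of $y$ contributes only $e^{O(m)}$. The integral is therefore asymptotic to the Gamma integral

$$Aq^{-\alpha/2}\int_0^\infty y^{m-2+\alpha}e^{-(1+\tau/q)y^2/2}dy.$$

Stirling's formula completes both cases. ∎

## C Proof of Theorem 3 in Class (K)

The next lemma is a variant of the endpoint principle of Bietti and Bach. Positivity of the coefficients lets us work with a single derivative instead of a full expansion.

**Lemma 3.** *Let $\psi=\sum c_mu^m$ have summable nonnegative coefficients, and let $p\ge1$. Suppose the limits*

$$B^\pm=\lim_{u\to\pm1}\sqrt{1-u^2}\,u^p\psi^{(p)}(u)$$

*exist and are finite. Then*

$$\lambda_k[\psi]=C_{d,p}\big(B^++(-1)^kB^-+o(1)\big)k^{-d-2p+2},$$

*where $C_{d,p}>0$ and $C_{d,p+1}=(d+2p-2)C_{d,p}$.*

*Proof.* Fix the parity of $k$ and let $B=B^++(-1)^kB^-$. Write $(m)_p=m(m-1)\cdots(m-p+1)$. The sum $\sum_{m\equiv k}c_m(m)_pe^{-mt}$ equals $(B/2+o(1))(2t)^{-1/2}$ as $t\downarrow0$, and is at most $Ct^{-1/2}$ for all $t>0$.

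Consider the measures

$$\nu_k=k^{-1}\sum_{m\equiv k}c_m(m)_p\,\delta_{m/k^2}.$$

Their Laplace transforms at $s>0$ converge to $B/(2\sqrt{2s})$. Convergence of Laplace transforms implies vague convergence (Feller, 1971, XIII.1), so $\nu_k\to B(8\pi x)^{-1/2}dx$. Evaluating the transform at $s=1/x$ also gives $\nu_k([0,x])\le C\sqrt x$.

We have

$$k^{d+2p-2}\lambda_k[\psi]=\int \frac{k^{d+2p-1}W_k(k^2x)}{(k^2x)_p}\,\nu_k(dx).$$

By (4), the integrand converges locally uniformly on $(0,\infty)$ to $C_dx^{-p-(d-1)/2}e^{-1/(2x)}$. By (5), it is at most $Cx^{-p-(d-1)/2}e^{-1/(4x)}$. Summing over dyadic intervals shows that neighborhoods of $0$ and $\infty$ contribute uniformly little. The limit is therefore

$$B\,C_d\,(8\pi)^{-1/2}\,2^{d/2+p-1}\,\Gamma(d/2+p-1),$$

which also gives the recursion for $C_{d,p}$. ∎

**The maps $f_j$.** Let $\gamma_u$ be the centered bivariate Gaussian density with variances $q=q_{j-1}$ and correlation $u$. Price's identity $\partial_u\gamma_u=q\,\partial_x\partial_y\gamma_u$ gives, for $|u|<1$,

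$$f_j^{(p+1)}(u)=\frac{s_w^2q^{p+1}}{q_j}\iint\gamma_u(x,y)\,\sigma^{(p+1)}(dx)\,\sigma^{(p+1)}(dy).$$

The terms containing $h$ are bounded in $u$, since they are Gaussian expectations or conditional expectations of polynomially bounded functions. For the atoms,

$$\sqrt{1-u^2}\,\gamma_u(t,t')\to(2\pi q)^{-1}e^{-t^2/(2q)}\mathbf 1_{t'=\pm t}\qquad(u\to\pm1).$$

Therefore

$$\lim_{u\to\pm1}\sqrt{1-u^2}\,f_j^{(p+1)}(u)=E_j^\pm:=\frac{s_w^2q_{j-1}^p}{2\pi q_j}J^\pm(q_{j-1}).$$

In particular $f_j^{(p+1)}$ is integrable, so all lower derivatives are bounded on $(-1,1)$.

**The kernels.** Up to bounded terms, the chain rule gives

$$K_L^{(p+1)}=\sum_{j=1}^LG_j'(K_j)\,f_j^{(p+1)}(K_{j-1})\,(K_{j-1}')^{p+1},$$

$$(\kappa^{(\ell)}/q_L)^{(p)}=K_\ell\sum_{j>\ell}f_j^{(p+1)}(K_{j-1})\,(K_{j-1}')^{p}\prod_{i>\ell,\ i\ne j}f_i'(K_{i-1}).$$

We apply Lemma 3 to $K_L$ with order $p+1$, and to $\kappa^{(\ell)}/q_L$ with order $p$. As $u\to1$, we have $1-K_{j-1}^2\sim M_{j-1}(1-u^2)$. The two values of $B^+$ are thus $\sum_jB_j$ and $M_\ell^{-1}\sum_{j>\ell}B_j$, where

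$$B_j=\frac{M_L}{M_j}E_j^+M_{j-1}^{p+1/2}=\frac{s_w^2M_L}{2\pi}\,w_j .$$

It remains to find $B^-$. In a pure network, symmetry gives $(-1)^kB^-=B^+$ for every kernel. In a non-pure network, (3) shows that only the term $j=1$ can be unbounded near $-1$, and only if $s_b=0$. This gives $B^-=\rho B_1$ for $K_L$ and for $\kappa^{(0)}/q_L$, and $B^-=0$ for $1\le\ell<L$. Lemma 3 now yields both claims. ∎

## D Proof of Theorem 3 in Class (P)

Set

$$c=\frac{2\tau}{\sqrt g},\qquad n=\Big(\frac{k^2}{c}\Big)^{2/3},\qquad \Lambda=\int_{n/2}^{2n}\varphi(x/g)W_k(x)\,dx,$$

so that $k^2=cn^{3/2}$. The function $\sqrt z+1/(2z)$ has its unique minimum $3/2$ at $z=1$, and tends to infinity at $0$ and $\infty$. By (4), $\Lambda=e^{-(3c/2+o(1))\sqrt n}$.

Call a quantity *negligible* if it is $O(e^{-b\sqrt n})$ for some $b>3c/2$. It is then $o(\Lambda)$, even after multiplication by a power of $n$. Call a variable $V\ge0$ *$c$-light* if $\mathbb P(V\ge x)\le e^{-(c+o(1))\sqrt x}$.

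For $c$-light $V$, we use (5) and split the range of $V/n$ into finitely many intervals. This gives the following localization principle.

**(L)** For each $\delta>0$, $\mathbb E[W_k(V);|V/n-1|>\delta]$ is negligible. Consequently, $\mathbb E[W_k(V);\mathcal E_k]$ is negligible for any events satisfying $\mathbb P(\mathcal E_k,\,V\ge(1-\delta)n)=O(e^{-c'\sqrt n})$ for some $\delta>0$ and $c'>c$.

### D.1 Random Sums

For $\epsilon=\pm1$, write $F^\epsilon(V)=\mathbb E[\epsilon^VW_k(V)]$. We use $F^-$ only for integer variables.

**Lemma 4.** *Let $S=V_1+\dots+V_Y$, where the $V_i$ are independent copies of $V\ge0$, independent of $Y$. Let $V$ have mean $M>0$ and variance $v$. Assume that $V$ and $MY$ are $c$-light.*

*(a) $S$ is $c$-light. For each $\eta\in(0,1/2)$, the event $MY/n\notin[0,\eta]\cup[1-\eta,1+\eta]$ contributes negligibly to $\mathbb E[(1+Y)W_k(S)]$.*

*Suppose also that $V$ is integer-valued, and let $\mu=\mathbb E\epsilon^V$.*

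*(b) If $F^+(V)=O(\Lambda)$, then for $i=0,1$,*

$$\mathbb E[Y^i\epsilon^SW_k(S);MY\le n/2]=\mathbb E[Y^{i+1}\mu^{Y-1};Y\ge1]\,F^\epsilon(V)+o(\Lambda).$$

*(c) If $F^+(MY)=O(\Lambda)$, then*

$$\mathbb E[\epsilon^SW_k(S);MY>n/2]=e^{c^2v/(8M)}\,\mathbb E[\mu^YW_k(MY)]+o(\Lambda).$$

*Proof.* Let $0<b<c$ and $0\le t\le b/\sqrt y$. On $\{V\le y\}$ we have $tV\le b\sqrt V$, so

$$\mathbb E[e^{tV};V\le y]\le1+tM+\tfrac{t^2}2\mathbb E[V^2e^{b\sqrt V}]\le e^{tM+C_bt^2}.\tag{7}$$

Write $S_a=V_1+\dots+V_a$, and fix $z>x\ge0$ and $y>0$. Apply the exponential Markov inequality with $t=b/\sqrt{yn}$, and let $b\uparrow c$. Uniformly for $Ma\le xn$, we obtain

$$\mathbb P\big(S_a\ge zn,\ \max_{i\le a}V_i\le yn\big)\le e^{-(c(z-x)/\sqrt y+o(1))\sqrt n}.\tag{8}$$

*(a)* Taking $y=z-x$ in (8) and adding a union bound gives

$$\mathbb P(S_a\ge zn)\le e^{-(c\sqrt{z-x}+o(1))\sqrt n}.$$

Now condition on $Y$ and partition the range of $MY/n$ finely. For $0\le x_1\le x_2\le z$,

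$$\mathbb P(x_1\le MY/n\le x_2,\ S\ge zn)\le\exp\Big(-\Big(c\min_{x_1\le x\le x_2}(\sqrt x+\sqrt{z-x})+o(1)\Big)\sqrt n\Big).$$

These bounds hold as $n\to\infty$ through the reals. Since $\sqrt x+\sqrt{1-x}\ge1$ and $MY$ is $c$-light, $S$ is $c$-light.

On $[\eta,1-\eta]$ the minimum exceeds $1$ when $z$ is near $1$, so (L) applies to this range. It also applies to the event $MY>(1+\eta)n$. The factor $1+Y$ does not affect negligibility, here or below, because $W_k$ is bounded and $\mathbb E[Y;Y>n^2]$ is negligible.

*(b)* Within $\{MY\le n/2\}$ we discard three events in turn:

- $MY>n/64$, by (a);
- $S>17n/16$, by (L);
- $\max V_i\le15n/16$, by (8) and (L), since $63/64>\sqrt{15/16}$.

On what remains, exactly one summand exceeds $15n/16$, and the others have sum $T\le n/8$. Given $Y=a$, symmetry lets us take the large summand to be $V_1$, with a factor $a$.

Put $t=c/\sqrt n$. For large $k$, (6) gives $W_k(V_1+T)\le2W_k(V_1)e^{tT}$. Apply (7) with $y=n/8$ and $b=c/2$. The conditional contribution to $\mathbb EW_k(S)$ is then at most

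$$2a\,e^{2tMa}F^+(V)\le2a\,e^{c\sqrt{Ma}/4}F^+(V).$$

This bound is summable against $a\,\mathbb P(Y=a)$, so it suffices to treat each fixed $a\ge1$.

For fixed $a$, we have $e^{tT}\le e^{c\sqrt{T/8}}$, which is integrable. So we may also fix $T$. Then $W_k(V_1+T)/W_k(V_1)\to1$ uniformly by (6), and (L) removes the restrictions on $V_1$. Since $\mathbb E\epsilon^T=\mu^{a-1}$, the signed conditional contribution is $a\mu^{a-1}F^\epsilon(V)+o(\Lambda)$. This proves (b).

*(c)* By (a) and (L), for each fixed $\eta\in(0,1/2)$ we may restrict to

$$|MY/n-1|\le\eta,\qquad|S/n-1|\le2\eta,\qquad\max V_i\le n/8 .$$

The third restriction uses a union bound and $\sqrt{1/2}+\sqrt{1/8}>1$. By (L), the first restriction may also be imposed on the right side of (c). The errors remain $o(\Lambda)$ if $\eta=\eta_k\to0$ slowly enough, and we take $\eta_k\ge n^{-1/4}$.

Condition on $Y=a$, along any sequence of values $a$ in this range. The other two restrictions hold with probability tending to $1$. By the central limit theorem, $\Delta=(S_a-Ma)/\sqrt n$ converges in law to $\mathcal N(0,v/M)$. Under the restrictions, (6) gives

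$$W_k(S_a)/W_k(Ma)=(1+o(1))\,e^{(c/2+o(1))\Delta}.$$

These restricted ratios are uniformly integrable, because (7) gives $\mathbb E[e^{c\Delta};\max V_i\le n/8]=O(1)$. Their expectation therefore tends to $e^{c^2v/(8M)}$.

If $|\mu|=1$, then $\epsilon^{S_a}=\mu^a$ almost surely. If $|\mu|<1$, then for each real $\theta$,

$$|\mathbb E\,\epsilon^{S_a}e^{i\theta\Delta}|=|\mathbb E\,\epsilon^Ve^{i\theta V/\sqrt n}|^a\to0,$$

so $\epsilon^{S_a}$ is asymptotically a fair sign independent of $\Delta$, while $\mu^a\to0$. In both cases the signed ratio has expectation $e^{c^2v/(8M)}\mu^a+o(1)$, uniformly in $a$. Multiplying by $W_k(Ma)$ and averaging over $Y$ proves (c). ∎

### D.2 The Last Layer

By Lemma 2, $M_{j-1}\xi_j$ is $(2\tau/\sqrt{g_{j-1}})$-light, and hence $c$-light. Define

$$I_j^\epsilon=\mathbb E\big[K_{j-1}(\epsilon)^{\xi_j}\,W_k(M_{j-1}\xi_j)\big].$$

If $g_{j-1}<g$, this is negligible by (L).

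If $g_{j-1}=g$, substitute $x=M_{j-1}m$ in Lemma 2, so that $m/q_{j-1}=x/g$. By (L), only $x\in[n/2,2n]$ matters. On this interval, bounded shifts change $\varphi(x/g)W_k(x)$ by a factor $1+o(1)$. Its sum over either parity of $m$ is therefore asymptotic to $\Lambda/(2M_{j-1})$. Thus

$$I_j^+\sim C\,\frac{e^{\tau^2/(2q_{j-1})}}{q_j\sqrt{q_{j-1}}}\,\Lambda,\tag{9}$$

with $C>0$ independent of $j$. Even and odd $m$ contribute in the proportion $(\operatorname{Re}A)^2:(\operatorname{Im}A)^2$.

Apply Lemma 4 inductively with $(Y,V)=(\xi_j,X_{j-1})$. The induction starts from $X_0\le1$, for which $F^\epsilon(X_0)=0$ when $k\ge2$. It shows that $X_j$ is $c$-light, that $F^+(X_j)=O(\Lambda)$, and that

$$F^\epsilon(X_j)=f_j'(K_{j-1}(\epsilon))F^\epsilon(X_{j-1})+\beta_jI_j^\epsilon+o(\Lambda),\qquad\beta_j=\exp\Big(\frac{c^2\operatorname{Var}X_{j-1}}{8M_{j-1}}\Big).$$

Put $b_j^\epsilon=G_j'(K_j(\epsilon))\,\beta_jI_j^\epsilon$. The chain rule gives, for $0\le\ell\le L$,

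$$G_\ell'(K_\ell(\epsilon))\,F^\epsilon(X_\ell)=\sum_{j=1}^{\ell}b_j^\epsilon+o(\Lambda).\tag{10}$$

We have $G_j'(1)=M_L/M_j$. When $g_{j-1}=g$, the exponents in (9) and $\beta_j$ combine to

$$\frac{\tau^2}{2q_{j-1}}+\frac{c^2\operatorname{Var}X_{j-1}}{8M_{j-1}}=\frac{\tau^2}{2g}\,\frac{\mathbb EX_{j-1}^2}{M_{j-1}}=\frac{\tau^2}{2g}\Big(1+\frac{\Sigma_{j-1}''(1)}g\Big).$$

Hence $b_j^+=(C'w_j+o(1))\Lambda$, with $C'>0$ independent of $j$.

In a non-pure network, (3) and the proportion stated after (9) give $b_j^-=o(\Lambda)$ for $j\ge2$ and $b_1^-=\rho\,b_1^++o(\Lambda)$. In a pure network, the condition $N\equiv k$ holds automatically and only $\epsilon=1$ is needed.

Now use $\mathbf 1_{N\equiv k}=\frac12\sum_\epsilon\epsilon^{k+N}$ in (1), together with (10) at $\ell=L$. Since $|\rho|<1$, we get $\lambda_k^{(L)}\asymp\Lambda$. This is the stated decay, because $c\sqrt n=(4\tau^2k^2/g)^{1/3}$.

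### D.3 The Other Layers

The first assertion of Lemma 4(a) holds with any positive constant in place of $c$. Apply it successively with $Y=\xi_{\ell+1},\dots,\xi_L$, starting from the constant $V=M_\ell$. This shows that $M_\ell Z_\ell$ is $c_\ell$-light, where

$$c_\ell=\min_{\ell\le j<L}\frac{2\tau}{\sqrt{g_j}}\ge c.$$

So Lemma 4 applies to $S=N$ with $(Y,V)=(Z_\ell,X_\ell)$.

By (b) with $i=0$ and (10), the event $\{M_\ell Z_\ell\le n/2\}$ contributes $\sum_{j\le\ell}b_j^\epsilon+o(\Lambda)$ to $F^\epsilon(N)$. Its complement therefore contributes $\sum_{j>\ell}b_j^\epsilon+o(\Lambda)$.

Now insert the factor $Z_\ell$. The first event contributes $O(\Lambda)$, by (b) with $i=1$. On its complement, (a) lets us replace $Z_\ell$ by $n/M_\ell$ with error $o(n\Lambda)$. Thus

$$\mathbb E[Z_\ell\,\epsilon^NW_k(N)]=\frac n{M_\ell}\Big(\sum_{j>\ell}b_j^\epsilon+o(\Lambda)\Big).$$

By (1), $r_k^{(\ell)}=n(\Omega_\ell+o(1))/M_\ell$. For $\ell\le\ell^*$ we have $\Omega_\ell>0$, and $n=(g/4\tau^2)^{1/3}k^{4/3}$, so this is the claim.

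If $\ell>\ell^*$, then $c_\ell>c$. By (a) and (L), the event $\{M_\ell Z_\ell>n/2\}$ contributes negligibly. Part (b) then gives $\lambda_k^{(\ell)}=O(\Lambda)$, so the ratio is bounded. If the network is pure or $s_b>0$, only $\epsilon=1$ matters, and (b) gives

$$r_k^{(\ell)}\to\frac{\mathbb EZ_\ell^2}{\mathbb EZ_\ell}=1+\frac{G_\ell''(1)}{G_\ell'(1)}.\qquad∎$$

## E Proof of Theorem 3 in Class (G)

By Lemma 2, for $j\ge1$ the series $f_j$ has radius of convergence $R_j=1+\tau/q_{j-1}$. Since $\alpha\ge1/2$, we also have $f_j'(R_j)=\infty$.

For $s$ near $0$, replace $f_\ell$ by $e^sf_\ell$, and denote the resulting partial compositions by $\tilde K_j$. The full composition is

$$H_s(u)=G_\ell(e^sK_\ell(u))=\mathbb E[e^{sZ_\ell}u^N].$$

Its radius of convergence $R(s)>1$ is the largest $u$ such that $\tilde K_{j-1}(u)\le R_j$ for all $1\le j\le L$. At $u=R(s)$ one of these is an equality, since otherwise $u$ could be increased. In particular, $R(0)=R$.

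The functions $\Phi_k(s)=k^{-1}\log\lambda_k[H_s]$ are convex, and $\Phi_k'(0)=r_k^{(\ell)}/k$ by (1). We first prove that

$$\Phi_k(s)\to-\operatorname{arccosh}R(s).\tag{11}$$

**Upper bound.** For $u>1$, differentiation shows that

$$\min_{z\ge1}\{zI(1/z)+z\log u\}=\operatorname{arccosh}u,\quad\text{attained at }z=u/\sqrt{u^2-1}.\tag{12}$$

By (4), $W_k(m)\le Cu^me^{-k\operatorname{arccosh}u}$. Hence $\lambda_k[H_s]\le CH_s(u)e^{-k\operatorname{arccosh}u}$ for $1<u<R(s)$. Letting $u\uparrow R(s)$ gives the upper bound.

**Lower bound.** Write $\varrho=R(s)$, $z=\varrho/\sqrt{\varrho^2-1}$ and $H_s=\sum c_mu^m$. By (4) and (12), it suffices to show that for each $\delta>0$ and large $k$,

$$\sum_{m\equiv k,\ |m-zk|\le\delta k}c_m\varrho^m\ge k^{-C}.\tag{13}$$

Let $j$ be the first index with $\tilde K_{j-1}(\varrho)=R_j$. Then $\tilde K_{j-1}$ converges beyond $\varrho$. So $\tilde K_{j-1}(\varrho u)/R_j$ is the generating function of a variable $V$ with finite mean $M>0$.

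By Lemma 2, we can choose $a=zk/M+O(1)$ with $\mathbb P(\xi_j=a)R_j^a\ge k^{-C}$. Let $S_a$ be a sum of $a$ independent copies of $V$. After increasing $C$, the series $\tilde K_j(\varrho u)$ dominates $k^{-C}\mathbb Eu^{S_a}$ coefficientwise. By the law of large numbers, $S_a/k\to z$ in probability. There are two cases.

- If $j<L$, then $H_s$ dominates a positive multiple of $\tilde K_j\cdot\tilde K_j^{\,b-1}$ for some $b\ge2$. In a pure network, keep one monomial of the second factor. Otherwise keep one of each parity, which is possible by (3). This gives (13).
- If $j=L$, the parity condition holds automatically in a pure network. Otherwise $V$ takes both parities by (3), since $L\ge2$ or $s_b>0$. Conditioning on all summands but one shows that $\mathbb P(S_a\equiv k)$ is bounded below. Again (13) follows.

This proves (11). At $s=0$ it is the stated decay of $\lambda_k^{(L)}$.

**Differentiation.** Let $R_K$ and $R_G$ be the radii of convergence of $K_\ell$ and $G_\ell$. The latter is finite because $\ell<L$. Then

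$$R(s)=\sup\{u\le R_K:\ e^sK_\ell(u)\le R_G\}.$$

If $R<R_K$, then $K_\ell(R(s))=e^{-s}R_G$ near $s=0$, so $R'(0)=-K_\ell(R)/K_\ell'(R)$.

If $R=R_K$, then $K_\ell(R)\le R_G$ is finite, and $K_{j-1}(R)=R_j$ for some $j\le\ell$. The chain rule gives $K_\ell'(R)=\infty$. For $s\le0$ we have $R(s)=R$. For $s>0$ we have

$$K_\ell(R)-K_\ell(R(s))\le(1-e^{-s})K_\ell(R),$$

which forces $R-R(s)=o(s)$. The same formula for $R'(0)$ therefore holds, with value $0$.

Finally, when differentiable convex functions converge on an open interval, their derivatives converge at every point where the limit is differentiable. Applying this to (11) at $s=0$ gives

$$\frac{r_k^{(\ell)}}k=\Phi_k'(0)\longrightarrow-\frac{R'(0)}{\sqrt{R^2-1}}=\frac{\Sigma_\ell(R)}{\Sigma_\ell'(R)\sqrt{R^2-1}}.\qquad∎$$
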